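\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\G}{\mathcal{G}^{\star}}

\begin{document}

\title{Exponential stability of finite-$N$ consensus-based optimization:\\
short proofs and corrected rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Consensus-Based Optimization (CBO) with $N$ agents, drift $\lambda$ and independent anisotropic noises of strength $\sigma$. G\"ottlich, Heieck and Neuenkirch state that, for every objective, consensus forms at the exact rate $\lambda+\sigma^2/2$ almost surely and at the exact rate $2\lambda-\sigma^2$, with constant one, in mean square. We show that both statements are false, so that neither has a proof at full strength. In their place we prove a stability theorem for arbitrary objectives, using It\^o's formula and one Cauchy--Schwarz inequality. It gives the mean square rate $2\lambda-(N-1)\sigma^2$ with constant one, and this is optimal for every continuous unbounded objective. The same argument covers the Euler--Maruyama scheme.
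\end{abstract}

\section{Introduction}

\subsection{Outline}

Many applications call for the global minimizer of a function $f:\R^D\to\R$ that need not be convex or differentiable. Consensus-Based Optimization \cite{PTTM,CCTT} searches for it with $N$ agents $Z^1_t,\dots,Z^N_t\in\R^D$, which communicate through the weighted mean
\begin{equation*}
\nu_f^\alpha(z)=\sum_{n=1}^N a_n(z)\,z^n,\qquad
a_n(z)=\frac{\exp(-\alpha f(z^n))}{\sum_{m=1}^N\exp(-\alpha f(z^m))}.
\end{equation*}
With the anisotropic noise of \cite{CJLZ}, the agents solve the It\^o equations
\begin{equation}\label{eq:cbo}
dZ^n_t=-\lambda\bigl(Z^n_t-\nu_f^\alpha(Z_t)\bigr)\,dt
+\sigma\bigl(Z^n_t-\nu_f^\alpha(Z_t)\bigr)\circ dW^n_t,\qquad n=1,\dots,N.
\end{equation}
Here $\circ$ is the entrywise product and the $W^n$ are independent $D$-dimensional Brownian motions.

Much of the theory concerns the limit $N\to\infty$, see \cite{CCTT,CJLZ,FKR}. For finite $N$, Ha, Jin and Kim \cite{HJK} computed the differences between agents explicitly when there is no noise or when all agents share one Brownian motion. Small independent noises were treated in discrete time by Ko, Ha, Jin and Kim \cite{KHJK}, and in continuous time, for bounded $f$, by Gerber, Hoffmann, Kim and Vaes \cite{GHKV}.

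Let $E_t$ collect the deviations of the agents from their arithmetic mean. G\"ottlich, Heieck and Neuenkirch \cite[Theorems 2.9, 3.4 and 3.5]{GHN} assert the following exact rates for arbitrary $f$:
\begin{align}
\|E_t\|&=e^{-\lambda t}\|E_0\|\qquad\text{if }\sigma=0,\tag{D}\label{D}\\
\limsup_{t\to\infty}\tfrac1t\ln\|E_t\|&=-\bigl(\lambda+\tfrac{\sigma^2}{2}\bigr)\qquad\text{almost surely},\tag{AS}\label{AS}\\
\EE\|E_t\|^2&=e^{-(2\lambda-\sigma^2)t}\|E_0\|^2.\tag{MS}\label{MS}
\end{align}
Statement \eqref{D} is correct. \textbf{We do not prove the main statements \eqref{AS} and \eqref{MS}, because they are false for \eqref{eq:cbo}, even with ``$=$'' weakened to ``$\le$''.} We disprove them and give short proofs of corrected versions, in two stages.
\begin{itemize}
\item Section \ref{sec:det} obtains \eqref{D} at full strength without Lyapunov or spectral theory. The cancellation behind it appears in \cite[proof of Theorem 3.1]{HJK} and at the end of \cite[Section 2.2]{GHN}, and we claim no novelty for it.
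\item Section \ref{sec:sto} adds the noise. We locate the faulty step in \cite{GHN} and prove the replacement, Theorem \ref{thm:main}. Theorems \ref{thm:ms} and \ref{thm:as} show that its mean square bounds are optimal and that \eqref{AS} and \eqref{MS} fail for every continuous objective and every $N\ge2$. Theorems \ref{thm:log} and \ref{thm:local} weaken the condition on $\lambda$ for large $N$.
\end{itemize}
The result closest to Theorem \ref{thm:main} is \cite[Lemma 5.2]{GHKV}, which also applies It\^o's formula to centered moments, an approach going back to \cite{CCTT}. For $\lambda=1$ and $\omega=\sup f-\inf f<\infty$, it gives the mean square rate $2-\sigma^2(1+e^{\alpha\omega/2})^2$. We center the weights as well as the agents. This makes the coefficient of $\sigma^2$ at least four times smaller and removes the need for $f$ to be bounded.

\subsection{Notation}

Throughout, $N\ge2$, $\lambda,\alpha>0$, and $f$ is Borel measurable. A configuration is a matrix $z\in\R^{N\times D}$ with rows $z^n$ and columns $z^{:,d}$. We write $\|\cdot\|$ for the Euclidean norm of all entries and $\one\in\R^N$ for the vector of ones, and we put
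\[
P=I_N-\tfrac1N\one\one^\top,\qquad q=1-\tfrac1N .
\]
Then $P$ is an orthogonal projection with $P\one=0$, and each of its rows and columns has squared length $q$. The consensus set is $\G=\{z:z^1=\dots=z^N\}$, and the distance from $z$ to $\G$ is $\|Pz\|$.

\section{Purely Deterministic System}\label{sec:det}

\subsection{Global Exponential Stability}

For $\sigma=0$ the system reads $\dot X_t=-\lambda\bigl(X_t-\one\nu_f^\alpha(X_t)^\top\bigr)$. Its right-hand side vanishes exactly on $\G$. Since $P\one=0$, the matrix $E_t=PX_t$ satisfies $\dot E_t=-\lambda E_t$. This proves \eqref{D}.

\begin{theorem}[Deterministic Stability]
For $\sigma=0$, every solution satisfies $E_t=e^{-\lambda t}E_0$. Thus $\G$ is globally exponentially stable with exact rate $\lambda$.
\end{theorem}

\subsection{Exponential Stability under Discretization}

Applying $P$ to an explicit Euler step of size $\Delta$ gives $\widehat E_{k+1}=(1-\lambda\Delta)\widehat E_k$. Hence $\|\widehat E_k\|\le e^{-\lambda k\Delta}\|E_0\|$ if $\lambda\Delta\le1$.

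\section{Stochastic System}\label{sec:sto}

From now on $\sigma>0$ and $E_t=PZ_t$. We use the same notions of stability as \cite{GHN}.

\begin{definition}[Exponential Stability]
Let $\delta>0$. The set $\G$ is \emph{almost surely} globally exponentially stable with rate $\delta$ if $\limsup_{t\to\infty}\frac1t\ln\|E_t\|\le-\delta$ almost surely for all $Z_0$. It is \emph{mean square} globally exponentially stable with rate $\delta$ and constant $c$ if $\EE\|E_t\|^2\le ce^{-\delta t}\|E_0\|^2$ for all $Z_0$ and $t\ge0$.
\end{definition}

Our results apply to any solution of \eqref{eq:cbo} with deterministic $Z_0$; random initial states can be handled by conditioning. As $\nu_f^\alpha$ is a convex combination of the agents, the coefficients grow at most linearly. Therefore $\EE\sup_{s\le t}\|Z_s\|^p<\infty$ for all $t,p>0$, and for locally Lipschitz $f$ there is a unique global solution \cite[Chapter 2]{Mao}. In particular, It\^o integrals whose integrands are polynomially bounded in $Z$ are martingales.

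\subsection{System Description}

Let $Y_t=Z_t-\one\nu_f^\alpha(Z_t)^\top$. Fix a coordinate $d$ and denote the $d$-th columns of $E_t$, $Y_t$, $W_t$ by $u_t,y_t,w_t\in\R^N$. Since $Py_t=u_t$, applying $P$ to \eqref{eq:cbo} yields
\begin{equation}\label{eq:proj}
du_t=-\lambda u_t\,dt+\sigma P\,(y_t\circ dw_t).
\end{equation}
In \cite[Section 3.2]{GHN} the term $P(y_t\circ dw_t)$ is replaced by $(Py_t)\circ dw_t$, which turns each entry of $u_t$ into a geometric Brownian motion. These expressions differ. For $y=w=(1,-1)^\top$, we have $P(y\circ w)=0$ but $(Py)\circ w=(1,1)^\top$. The replacement is valid when all agents share one Brownian motion. In that model $u_t=\exp(-(\lambda+\sigma^2/2)t+\sigma w^1_t)\,u_0$, so \eqref{AS} and \eqref{MS} do hold; this formula is in \cite[proof of Lemma 4.1]{HJK}.

For independent noises the conclusions themselves fail. Take $N=2$, $D=1$ and $f$ constant. The difference $U=Z^1-Z^2$ solves
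\[
dU_t=-\lambda U_t\,dt+\tfrac{\sigma}{2}U_t\,(dW^1_t+dW^2_t),
\qquad\text{so}\qquad
U_t=U_0\exp\Bigl(-\bigl(\lambda+\tfrac{\sigma^2}{4}\bigr)t+\tfrac\sigma2(W^1_t+W^2_t)\Bigr).
\]
Its almost sure rate is $\lambda+\sigma^2/4$ and its mean square rate is $2\lambda-\sigma^2/2$.

\subsection{Global Exponential Stability}

The correct rates depend on how uneven the weights can be. Put
\[
\kappa=\sup_z\,N\sum_{n=1}^Na_n(z)^2\in[1,N],
\qquad
\delta_\beta=2\lambda-\beta q\sigma^2\quad(\beta\ge1).
\]
The columns of $P$ have squared length $q$, so It\^o's formula and \eqref{eq:proj} give
\begin{equation}\label{eq:ito}
d\bigl(e^{\delta_\beta t}\|u_t\|^2\bigr)
=q\sigma^2e^{\delta_\beta t}\bigl(\|y_t\|^2-\beta\|u_t\|^2\bigr)\,dt
+2\sigma e^{\delta_\beta t}\,u_t^\top(y_t\circ dw_t).
\end{equation}
The entries of $u$ sum to zero. Hence $y=u-\bigl(\sum_n(a_n-\frac1N)u^n\bigr)\one$, and the two terms are orthogonal. By Pythagoras and Cauchy--Schwarz,
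\begin{equation}\label{eq:cs}
\|u\|^2\le\|y\|^2\le\Bigl(1+N\sum_n\bigl(a_n-\tfrac1N\bigr)^2\Bigr)\|u\|^2
=\Bigl(N\sum_na_n^2\Bigr)\|u\|^2\le\kappa\|u\|^2 .
\end{equation}
Thus $e^{\delta_1t}\|u_t\|^2$ is a submartingale and $e^{\delta_\kappa t}\|u_t\|^2$ is a supermartingale. The latter is nonnegative and continuous, so almost all of its paths are bounded. Summing over $d$ completes the proof of the main theorem.

\begin{theorem}[Mean Square and Almost Sure Stability]\label{thm:main}
For every $f$, every $Z_0$ and all $t\ge0$,
\begin{equation}\label{eq:main}
e^{-\delta_1t}\|E_0\|^2\le\EE\|E_t\|^2\le e^{-\delta_\kappa t}\|E_0\|^2,
\end{equation}
and $\sup_{t\ge0}e^{\delta_\kappa t}\|E_t\|^2<\infty$ almost surely. If $\delta_\kappa>0$, then $\G$ is therefore globally exponentially stable in mean square, with constant $1$ and rate $\delta_\kappa$, and almost surely, with rate $\delta_\kappa/2$. For all $f$, $\alpha$ and $D$,
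\[
\delta_\kappa\ge\delta_N=2\lambda-(N-1)\sigma^2 .
\]
\end{theorem}

If $\omega=\sup f-\inf f$ is finite, the classical Kantorovich argument bounds $\kappa$ independently of $N$. All weights lie in $[A,B]$, where $A=\min_na_n$ and $B=e^{\alpha\omega}A$. Expanding $\sum_n(a_n-A)(B-a_n)\ge0$ gives
\begin{equation}\label{eq:kant}
N\sum_na_n^2\le N(A+B)-N^2AB\le\frac{(A+B)^2}{4AB}=\cosh^2\frac{\alpha\omega}{2}.
\end{equation}
Theorem \ref{thm:main} recovers the inequality ``$\le$'' in \eqref{MS} whenever $\kappa q\le1$. This covers every objective when $N=2$, and every $N$ when $\sinh^2(\alpha\omega/2)\le1/(N-1)$.

\subsection{Sharpness of the Rates}

We begin with the mean square. Let $f$ be continuous and $v(t)=\EE\|E_t\|^2$. By \eqref{eq:ito} and dominated convergence, $v'(0)=-2\lambda\|E_0\|^2+q\sigma^2\|Y_0\|^2$. Start one agent at $x$ and the other $N-1$ at $x'\ne x$. The latter have total weight
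\[
b=\frac{N-1}{N-1+e^{\alpha(f(x')-f(x))}}.
\]
Here $\|E_0\|^2=q\|x-x'\|^2$ and $\|Y_0\|^2=\bigl(b^2+(N-1)(1-b)^2\bigr)\|x-x'\|^2$, so
\begin{equation}\label{eq:slope}
\frac{v'(0)}{v(0)}=-2\lambda+\sigma^2\bigl(b^2+(N-1)(1-b)^2\bigr).
\end{equation}
As $x'\to x$, we have $b\to q$ and \eqref{eq:slope} tends to $-\delta_1$. If $f$ is unbounded, we can instead let $f(x')-f(x)\to\infty$. Then $b\to0$ and \eqref{eq:slope} tends to $-\delta_N$. An inequality between $v(t)$ and $e^{-\delta t}v(0)$ for all $t\ge0$ implies the same inequality between their derivatives at $0$. Together with \eqref{eq:main}, this gives the following result.

\begin{theorem}[Optimal Mean Square Rates]\label{thm:ms}
Let $f$ be continuous and $\delta\in\R$.
\begin{enumerate}
\item[(i)] The bound $\EE\|E_t\|^2\ge e^{-\delta t}\|E_0\|^2$ holds for all $Z_0$ and $t$ if and only if $\delta\ge2\lambda-(1-\frac1N)\sigma^2$.
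\item[(ii)] If $f$ is unbounded, the bound $\EE\|E_t\|^2\le e^{-\delta t}\|E_0\|^2$ holds for all $Z_0$ and $t$ if and only if $\delta\le2\lambda-(N-1)\sigma^2$.
\end{enumerate}
Hence ``$\ge$'' in \eqref{MS} fails for every $N\ge2$, and for unbounded $f$ also ``$\le$'' fails for every $N\ge3$.
\end{theorem}

We turn to the almost sure rate. Fix a coordinate with $u_0\ne0$ and consider its range
\[
R_t=\max_nZ_t^{n,d}-\min_nZ_t^{n,d},
\qquad\text{which satisfies}\qquad
R_t/2\le\|u_t\|\le\sqrt N R_t .
\]
For continuous semimartingales $\xi,\eta$, Tanaka's formula \cite[Chapter VI, \S1]{RY} says that
\[
d\max(\xi,\eta)=1_{\{\xi>\eta\}}\,d\xi+1_{\{\xi\le\eta\}}\,d\eta+dK
\]
with $K$ continuous and nondecreasing. Applying it repeatedly, we find predictable indices $I_t$ and $J_t$ of a largest and a smallest entry, and a continuous nondecreasing process $L$, such that
\[
dR_t=-\lambda R_t\,dt+\sigma\bigl(y_t^{I_t}\,dw^{I}_t-y_t^{J_t}\,dw^{J}_t\bigr)+dL_t,
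\qquad dw^I_t:=\sum_n1_{\{I_t=n\}}\,dw^n_t,
\]
with $dw^J_t$ defined likewise. Let $\tau$ be the first zero of $R$. For $t<\tau$ we have $I_t\ne J_t$. The weighted mean lies between the extreme entries, so $y_t^{I_t}=\theta_tR_t$ and $y_t^{J_t}=-(1-\theta_t)R_t$, where
\begin{equation}\label{eq:theta}
\theta_t\ge a_{J_t}(Z_t),\qquad 1-\theta_t\ge a_{I_t}(Z_t).
\end{equation}
Define $M_t=\int_0^{t\wedge\tau}\bigl(\theta_s\,dw^I_s+(1-\theta_s)\,dw^J_s\bigr)$. Before $\tau$, independence of the noises gives $d\langle M\rangle_t=(1-2\theta_t(1-\theta_t))\,dt$. Thus $\langle M\rangle_t\le t$, and $M_t/t\to0$ almost surely by the strong law for martingales. For $t<\tau$, It\^o's formula yields
\begin{equation}\label{eq:log}
\ln\frac{R_t}{R_0}=-\Bigl(\lambda+\frac{\sigma^2}{2}\Bigr)t
+\sigma^2\int_0^t\theta_s(1-\theta_s)\,ds+\int_0^t\frac{dL_s}{R_s}+\sigma M_t .
\end{equation}
Both integrals are nonnegative. The right-hand side is therefore bounded below on bounded time intervals, which forces $\tau=\infty$. It also follows that $\liminf_{t\to\infty}\frac1t\ln\|E_t\|\ge-(\lambda+\sigma^2/2)$.

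Now let $f$ be locally bounded, and consider the event $\{\limsup_{t\to\infty}\frac1t\ln\|E_t\|<0\}$. On it, $Y_t$ decays exponentially by \eqref{eq:cs}. The drift in \eqref{eq:cbo} is then integrable and the martingale part has finite total quadratic variation, so $Z_t$ converges almost surely on this event. Along a bounded path the weights stay above a positive number. By \eqref{eq:theta}, the first integral in \eqref{eq:log} then grows at least linearly, and so $\limsup_{t\to\infty}\frac1t\ln\|E_t\|>-(\lambda+\sigma^2/2)$. Outside the event this inequality is trivial.

Finally, let $N=2$ and let $f$ be continuous. The two entries never cross because $\tau=\infty$, so $dL=0$. As $\theta(1-\theta)\le\frac14$, equation \eqref{eq:log} shows that $R_t$ decays exponentially. Coordinates with $u_0=0$ keep $u_t=0$, since $e^{\delta_\kappa t}\|u_t\|^2$ is a supermartingale. By the previous paragraph, $Z_t$ converges to a point of $\G$. Both weights, and hence $\theta_t$, then tend to $\frac12$, and \eqref{eq:log} gives $\frac1t\ln R_t\to-(\lambda+\sigma^2/4)$. We have proved the following.

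\begin{theorem}[The Rate $\lambda+\sigma^2/2$ Is Not Attained]\label{thm:as}
Let $f$ be locally bounded and $Z_0\notin\G$. Then
\[
\limsup_{t\to\infty}\frac1t\ln\|E_t\|>-\Bigl(\lambda+\frac{\sigma^2}{2}\Bigr)\qquad\text{almost surely},
\]
so \eqref{AS} fails with probability one. If $N=2$ and $f$ is continuous, then $\frac1t\ln\|E_t\|\to-(\lambda+\sigma^2/4)$ almost surely.
\end{theorem}

\subsection{Large Populations}

By Theorem \ref{thm:ms}, the constant $c=1$ requires $\lambda/\sigma^2$ to grow linearly in $N$ for general $f$. With a larger constant, logarithmic growth is enough. We use higher centered moments as in \cite[Lemma 5.2]{GHKV}, but let their order depend on $N$.

Set $p=1+2\ln N>2$ and $\gamma=\lambda-8\sigma^2\ln N$, and let $\|\cdot\|_p$ be the $\ell^p$ norm on $\R^N$. From $y=u-(\sum_na_nu^n)\one$ we get
\[
\|y\|_p^2\le(1+N^{1/p})^2\|u\|_p^2\le(1+\sqrt e)^2\|u\|_p^2\le8\|u\|_p^2 .
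\]
By \eqref{eq:proj}, the drift of $\|u_t\|_p^p$ is
\[
-p\lambda\|u\|_p^p+\frac{p(p-1)}{2}\sigma^2\sum_{m,n}P_{mn}^2|u^m|^{p-2}|y^n|^2 .
\]
H\"older's inequality with the weights $P_{mn}^2$ bounds the double sum by $q\|u\|_p^{p-2}\|y\|_p^2$, so the drift is at most $-p\gamma\|u\|_p^p$. Hence $e^{p\gamma t}\|u_t\|_p^p$ is a nonnegative supermartingale, and by Jensen's inequality so is $e^{2\gamma t}\|u_t\|_p^2$. Using $\|u\|_p^2\le\|u\|^2\le N\|u\|_p^2$ and summing over $d$, we obtain the next theorem.

\begin{theorem}[A Logarithmic Stability Condition]\label{thm:log}
Suppose $\gamma=\lambda-8\sigma^2\ln N>0$. For every $f$, the set $\G$ is globally exponentially stable in mean square, with constant $N$ and rate $2\gamma$, and almost surely, with rate $\gamma$.
\end{theorem}

Near consensus, the condition $\delta:=2\lambda-\sigma^2>0$ of \cite{GHN} suffices for every $N$. Let $f$ be continuous at $x\in\R^D$. Choose $r>0$ so that the oscillation $\omega$ of $f$ on the closed ball of radius $2r$ about $x$ satisfies $\cosh^2(\alpha\omega/2)\le1/q$. Start all agents within distance $r$ of $x$, and let $T=\inf\{t:\|Z_t-Z_0\|\ge r\}$.

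Up to time $T$, \eqref{eq:cs} and \eqref{eq:kant} give $q\|Y_t\|^2\le\|E_t\|^2$. By \eqref{eq:ito} with $\beta=1/q$, the process $e^{\delta t}\|E_t\|^2$ stopped at $T$ is a nonnegative supermartingale. It is thus almost surely bounded, and $\EE\bigl(\|Y_t\|^21_{\{t<T\}}\bigr)\le2e^{-\delta t}\|E_0\|^2$. Inserting this in \eqref{eq:cbo} and using the It\^o isometry, we find for all $t$ that
\[
r\,\mathbb P(T\le t)\le\EE\|Z_{t\wedge T}-Z_0\|
\le\sqrt2\Bigl(\frac{2\lambda}{\delta}+\frac{\sigma}{\sqrt\delta}\Bigr)\|E_0\| .
\]
Letting $t\to\infty$ proves the local result.

\begin{theorem}[Local Stability]\label{thm:local}
Let $2\lambda>\sigma^2$ and let $f$ be continuous at $x$. There are $r,C>0$ such that, whenever all agents start within distance $r$ of $x$,
\[
\mathbb P\Bigl(\sup_{t\ge0}e^{(2\lambda-\sigma^2)t}\|E_t\|^2<\infty\Bigr)\ge1-C\|E_0\| .
\]
\end{theorem}

Two weaker global statements remain undecided here for $N\ge3$ and general $f$. One is almost sure stability, at some rate, for all $\lambda>0$. The other is mean square stability, with some constant $c>1$, whenever $2\lambda>\sigma^2$.

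\subsection{Exponential Stability under Discretization}

For the Euler--Maruyama scheme with step $\Delta$, equation \eqref{eq:proj} becomes
\[
\widehat u_{k+1}=(1-\lambda\Delta)\widehat u_k+\sigma P\bigl(\widehat y_k\circ(w_{(k+1)\Delta}-w_{k\Delta})\bigr).
\]
Given the first $k$ steps, the conditional expectation of $\|\widehat u_{k+1}\|^2$ is $(1-\lambda\Delta)^2\|\widehat u_k\|^2+q\sigma^2\Delta\|\widehat y_k\|^2$. By \eqref{eq:cs}, it lies between $\rho_1\|\widehat u_k\|^2$ and $\rho_\kappa\|\widehat u_k\|^2$, where
\[
\rho_\beta=(1-\lambda\Delta)^2+\beta q\sigma^2\Delta
=1-\Delta(\delta_\beta-\lambda^2\Delta)\le e^{-\Delta(\delta_\beta-\lambda^2\Delta)}.
\]
So $\rho_1^{-k}\|\widehat E_k\|^2$ is a submartingale and $\rho_\kappa^{-k}\|\widehat E_k\|^2$ is a nonnegative supermartingale, and we conclude as for Theorem \ref{thm:main}.

\begin{theorem}[Stability of the Euler--Maruyama Scheme]
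For every $f$, $Z_0$ and $k\ge0$,
\[
\rho_1^k\|E_0\|^2\le\EE\|\widehat E_k\|^2\le\rho_\kappa^k\|E_0\|^2,
\]
and $\sup_k\rho_\kappa^{-k}\|\widehat E_k\|^2<\infty$ almost surely. If $0<\Delta<\delta_\kappa/\lambda^2$, the scheme is globally exponentially stable with rate $\delta_\kappa-\lambda^2\Delta$ in mean square and with half that rate almost surely.
\end{theorem}

\section{An Explicit Example}

The discrepancy can be computed by hand for the parameters of \cite[Section 4]{GHN}. Take $D=2$, $N=100$, $\lambda=\sigma=1$, $\alpha=1000$ and the Rastrigin function
\[
f(x)=20+\sum_{d=1}^2\bigl(x_d^2-10\cos(2\pi x_d)\bigr).
\]
Place one agent at $(0,0)$, where $f=0$, and the other $99$ at $(1,0)$, where $f=1$. Then $b\le99e^{-1000}$, and \eqref{eq:slope} gives $v'(0)>96\,v(0)$. The mean square distance to consensus initially grows, whereas \eqref{MS} would give $v'(0)=-v(0)$.

\begin{thebibliography}{99}

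\bibitem{CCTT} J.~A. Carrillo, Y.-P. Choi, C.~Totzeck and O.~Tse.
An analytical framework for consensus-based global optimization method.
\emph{Math. Models Methods Appl. Sci.} 28 (2018), 1037--1066.

\bibitem{CJLZ} J.~A. Carrillo, S.~Jin, L.~Li and Y.~Zhu.
A consensus-based global optimization method for high dimensional machine learning problems.
\emph{ESAIM Control Optim. Calc. Var.} 27 (2021), S5.

\bibitem{FKR} M.~Fornasier, T.~Klock and K.~Riedl.
Convergence of anisotropic consensus-based optimization in mean-field law.
arXiv:2111.08136.

\bibitem{GHKV} N.~Gerber, F.~Hoffmann, D.~Kim and U.~Vaes.
Uniform-in-time propagation of chaos for consensus-based optimization.
arXiv:2505.08669.

\bibitem{GHN} S.~G\"ottlich, J.~Heieck and A.~Neuenkirch.
Exponential stability of finite-$N$ consensus-based optimization.
arXiv:2510.19565, version of October 2025.

\bibitem{HJK} S.-Y. Ha, S.~Jin and D.~Kim.
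Convergence of a first-order consensus-based global optimization algorithm.
\emph{Math. Models Methods Appl. Sci.} 30 (2020), 2417--2444. Numbering as in arXiv:1910.08239.

\bibitem{KHJK} D.~Ko, S.-Y. Ha, S.~Jin and D.~Kim.
Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises.
arXiv:2107.14383.

\bibitem{Mao} X.~Mao.
\emph{Stochastic Differential Equations and Applications}. 2nd ed., Horwood, 2007.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

\bibitem{RY} D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. 3rd ed., Springer, 1999.

\end{thebibliography}

\end{document}
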